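\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[margin=10pt,font=small,labelfont=bf,labelsep=period]{caption}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\bs{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{Limits of exact testing for conditional copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized likelihood ratio test of Acar, Craiu and Yao checks whether the calibration function of a conditional copula is linear. Its null distribution is free of nuisance parameters in the limit. We ask whether a test can have this property at a finite sample size, when the margins are known and the covariate density is not. For the Gumbel family with its customary link, and for several other models, a test whose size is exactly $\alpha$ throughout the null has power $\alpha$ against every alternative. For the Frank family with positive dependence and a power or logarithmic link, exact tests with nontrivial power exist if and only if the link is a rational power. For the Frank family with the identity link, we construct a randomized statistic that is exactly standard normal under every linear calibration function. Under kernel and bandwidth conditions, and provided the null calibration function is not identically zero, it is asymptotically equivalent to the standardized generalized likelihood ratio statistic under the null, and asymptotically no smaller under local alternatives.
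\end{abstract}

\newpage
\section{Introduction}
\label{s:sec1}

Conditional copulas \citep{Patton:2006} describe how the dependence between two responses changes with a covariate $X$. Let $\U=(U_1,U_2)$ be the responses after transformation by their conditional marginal distributions, which we take to be known. In the model of \cite{ACY:2011},
\begin{equation}
\label{eq:1}
\U \mid X=x \;\sim\; C\{u_1,u_2 \mid \theta(x)=g^{-1}(\eta(x))\},
\end{equation}
where the copula family and the link $g$ are specified and the calibration function $\eta$ is unknown.

To decide whether $\eta$ is linear, \cite{ACY:2012} proposed a generalized likelihood ratio test (GLRT) in the sense of \cite{FZZ:2001}. They showed that it exhibits the \emph{Wilks phenomenon}: its limiting null distribution involves neither the coefficients of the linear function nor the density of $X$. They also cautioned that the limit may be inadequate in finite samples, and left open the construction of an analogue of the conditional bootstrap used in regression. Later tests for covariate effects allow unknown margins, but they too are calibrated by limit theorems or approximate bootstraps \citep{GOPV:2017, DF:2017}.

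The strongest possible form of the Wilks phenomenon is a null distribution that is free of the nuisance parameters at every sample size. In regression with a known error law this is easily achieved, because least squares residuals do not depend on the linear part of the mean. For a constant calibration function it is achieved by permuting the covariates. Neither device is available in general for a linear calibration function. We therefore ask whether \emph{any} useful statistic has this property in model \eqref{eq:1}.

The answer depends on the family and on the link, and both extremes occur. For the Gumbel family with $\theta=1+e^{\eta}$, a statistic whose null distribution is free of the nuisance parameters has that same distribution under every calibration function. For the Frank family with the identity link, which is the model of the simulations and data examples in \cite{ACY:2012}, there is an exactly standard normal randomized statistic that is asymptotically equivalent to the standardized GLRT statistic at every nonzero linear $\eta$. Yet the Frank family with the link $\theta^p$ behaves like the Gumbel family precisely when $p$ is irrational.

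Tests of constant size, or similar tests, are a classical subject. \cite{Wijsman:1958} and \cite{Linnik:1968} studied them in exponential families with constrained parameters. \cite{ZRW:2024} characterized the existence of exact $p$-values through the linear span of the null when the hypotheses are polytopes, with extensions to exact $e$-values for general hypotheses. \cite{HC:2026} showed that, for a finite null, exactness and pivotality do not reduce the asymptotic growth rate of $e$-values. These results do not determine the span of a given infinite null, which is the main difficulty here. Closest to our negative result are the completeness theorems of \cite{MS:1993} for quantal response models and of \cite{Mattner:1996} for generic parametric models, and the fact that conditioning on the sufficient statistic is powerless in logistic regression with generic covariates \citep{BJ:2022}. The approximate conditioning of \cite{BJ:2022} recovers power by giving up exactness. We know of no earlier result that decides the question for a linear calibration function in the Frank or Gumbel family.

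Section \ref{s:sec2} states the results and Section \ref{s:sec3} applies them to common families. Section \ref{s:sec4} discusses their limitations.

\section{Exact tests for calibration functions}
\label{s:sec2}

Let $(\U_1,X_1),\ldots,(\U_n,X_n)$ be independent observations from \eqref{eq:1}, where $X$ has an unknown positive Lipschitz density $f$ on $[0,1]$. The null hypothesis is
\begin{equation}
\label{eq:2}
{\rm H}_0:\quad \eta(x)=a_0+a_1x \quad\text{for some } \bs a=(a_0,a_1),
\end{equation}
where $\bs a$ ranges over all values for which $\eta$ stays in the range of the link. We write $c_\theta$ for the copula density, $\ell(t,\bs u)=\log c_{g^{-1}(t)}(\bs u)$, and $\ell_j$ for the $j$th derivative of $\ell$ in $t$. The Fisher information for $t$ is $\sigma^2(t)$.

\subsection{The GLRT and exactness}

Let $\hat\eta_h(x)$ be the intercept $\beta_0$ that maximizes, jointly with $\beta_1$, the local likelihood
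$$
\sum_{i=1}^n \ell\{\beta_0+\beta_1(X_i-x),\U_i\}\,K_h(X_i-x), \qquad K_h(\cdot)=K(\cdot/h)/h,
$$
and let $\tilde\eta$ be the maximum likelihood estimator under \eqref{eq:2}. The GLRT statistic is
$$
\lambda_n(h)=\sum_{i=1}^n\big[\ell\{\hat\eta_h(X_i),\U_i\}-\ell\{\tilde\eta(X_i),\U_i\}\big].
$$
With $L=2K-K\ast K$, put
$$
\mu_n=\frac{L(0)}{2h},\qquad \nu_n=\frac{1}{2h}\int L^2(t)\dd t,\qquad
\bar\lambda_n=\nu_n^{-1/2}\{\lambda_n(h)-\mu_n\}.
$$
Theorem 1 of \cite{ACY:2012} states that, under ${\rm H}_0$ and regularity conditions, $\bar\lambda_n$ is asymptotically $N(0,1)$. Equivalently, when $\mu_n>0$, the statistic $r_K\lambda_n(h)$ is approximately $\chi^2_{r_K\mu_n}$, where $r_K=2\mu_n/\nu_n$.

A test is a measurable function $\varphi$ of the sample with values in $[0,1]$, so randomization is allowed. We call it \emph{exact} if, for some $\alpha$, we have $\E\varphi=\alpha$ for every $\eta$ in \eqref{eq:2} and every $f$. We call it \emph{powerless} if $\E\varphi=\alpha$ for every calibration function and every $f$. As usual, it is \emph{unbiased} if $\E\varphi\le\alpha$ under the null and $\E\varphi\ge\alpha$ under every smooth alternative.

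\subsection{Models in which exact tests have no power}

The first result concerns links that open up a parameter range with a finite endpoint. Index the family by $z>0$, with $z=0$ at that endpoint. Condition (C2) requires the density to depend analytically on $z$, in the $L^1$ sense, on all of $[0,\infty)$. The conditions are listed in the Appendix, which also contains the proofs.

\begin{thm}
\label{thm:1}
Assume {\rm (C1)} and {\rm (C2)}, and let the link be $\eta=\log z$, or $\eta=z^p$ with $p$ irrational. Then, for every $n$, every exact test of \eqref{eq:2} is powerless, and so is every unbiased test.
\end{thm}

Applying the theorem to indicator functions shows that a statistic whose null distribution is free of $(\bs a,f)$ has the same distribution under all alternatives. The theorem also limits what a conditional bootstrap can achieve. If a resampling scheme produces copies that are exchangeable with the data under every null model, then its rank $p$-value, with ties broken at random, is such a statistic. It therefore cannot detect any departure from linearity. The proof shows that nothing is gained by demanding exactness only on a small open set of coefficients.

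The irrationality assumption cannot be removed.

\begin{thm}
\label{thm:2}
Assume {\rm (C1)} and consider the Frank family with $\theta>0$. Let $g(\theta)=\theta^p$ if $p\ne0$ and $g(\theta)=\log\theta$ if $p=0$. An exact test of \eqref{eq:2} that is not powerless exists for some $n$ if and only if $p$ is a nonzero rational number. If $p=r/s$ with integers $r\ne0$ and $s\ge1$, then $n\ge 2s+2$ suffices.
\end{thm}

\subsection{An exact version of the GLRT for the Frank family}

Now take the Frank family with $\theta\in\RR$ and the identity link, with $\theta=0$ denoting independence. The local alternatives on the scale of the GLRT are
\begin{equation}
\label{eq:local}
\eta=\eta_0+\rho_n\Delta_n,\qquad \rho_n=(nh^{1/2})^{-1/2},
\end{equation}
where $\eta_0(x)=a_0+a_1x$ and the functions $\Delta_n$ are measurable and uniformly bounded. We normalize $\Delta_n$ to have no linear component:
\begin{equation}
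\label{eq:orth}
\int_0^1 x^j\Delta_n(x)\,\sigma^2\{\eta_0(x)\}f(x)\dd x=0,\qquad j=0,1.
\end{equation}
These alternatives need not be contiguous to the null, since $n\rho_n^2\to\infty$.

\begin{thm}
\label{thm:3}
Consider the Frank family with the identity link, and assume {\rm (C1)}, {\rm (C3)} and {\rm (C4)}. There are randomized statistics $Z_n$, depending only on the data, $K$ and $h$, with the following properties.
\begin{enumerate}
\item[\rm (i)] For every $n$ and every linear $\eta$, the conditional distribution of $Z_n$ given $X_1,\ldots,X_n$ is exactly $N(0,1)$.
\item[\rm (ii)] If $\eta$ is linear and not identically zero, then $Z_n=\bar\lambda_n+o_p(1)$.
\item[\rm (iii)] Under \eqref{eq:local} and \eqref{eq:orth}, with $\eta_0$ not identically zero, $Z_n\ge\bar\lambda_n-o_p(1)$.
\item[\rm (iv)] If $\eta$ is fixed, continuously differentiable and not linear, then $Z_n\to\infty$ in probability.
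\end{enumerate}
\end{thm}

When $\mu_n>0$, a quantile transformation of $Z_n$ has exactly the $\chi^2_{r_K\mu_n}$ distribution under ${\rm H}_0$. In case (ii) it differs from $r_K\lambda_n(h)$ by a vanishing fraction of a standard deviation. Condition (C3) allows the Epanechnikov kernel and deterministic bandwidths of order $n^{-1/5}$ or $n^{-2/9}$.

The proof rests on a property of the Frank family. At any parameter value, its score can be approximated arbitrarily well by an estimating function that is unbiased for all $\theta$ and is a \emph{polynomial in $\theta$} with bounded coefficients. We derive this from a differential equation for the moments of the Frank copula and from the logistic form of $\PP(U_2>1/2\mid U_1)$. Under \eqref{eq:2} such a function is a polynomial in $\bs a$, and $\bs a$ can then be eliminated exactly by using a vanishing fraction of the sample. To pass from exact means to an exact distribution, we use the hedging argument behind the game-theoretic central limit theorem \citep{SV:2001}, with the pathwise quadratic variation of \cite{Follmer:1981}.

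\section{Examples}
\label{s:sec3}

\subsection{Gumbel family}

Put $z=\theta-1$, so that the customary link is $\eta=\log z$. Let $r$ be the larger of $-\log U_1$ and $-\log U_2$, and let $rw$ be the smaller. On each half of the unit square, the density in the coordinates $(r,w)\in(0,\infty)\times(0,1)$ is
$$
e^{-rA}\,w^{\theta-1}A^{1-2\theta}(rA+\theta-1),\qquad A=(1+w^\theta)^{1/\theta}.
$$
For $\theta$ in a small complex disc around any point of $[1,\infty)$, the function $A$ is holomorphic and bounded with $\re A\ge1/2$, uniformly in $w$. The density is then holomorphic in $\theta$ and dominated by a multiple of $(1+r)e^{-r/2}w^{-1/2}$. Hence (C2) holds and Theorem \ref{thm:1} applies.

\subsection{Frank and other families}

The Frank density is
$$
c_\theta(\bs u)=\frac{\theta(1-e^{-\theta})e^{-\theta(u_1+u_2)}}{D^2},\qquad
D=e^{-\theta u_1}+e^{-\theta u_2}-e^{-\theta(u_1+u_2)}-e^{-\theta}.
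$$
The ratio $D/\theta$ is entire in $\theta$ and positive for real $\theta$ on the closed square. Thus $c_\theta$ and $\log c_\theta$ are holomorphic near the real axis, uniformly in $\bs u$, and (C2) holds with $z=\theta$. Since $c_\theta(0,0)=\theta/(1-e^{-\theta})$ has a positive derivative, the family is identifiable and $\sigma>0$.

For the Farlie--Gumbel--Morgenstern and Ali--Mikhail--Haq families with $\theta=\tanh\eta$, put $\theta=(z^2-1)/(z^2+1)$. Both densities are rational in $\theta$, with no pole for $\theta\in[-1,1)$ and $\bs u\in[0,1]^2$, so (C2) holds again.

Some condition at the endpoint is needed. For the Gaussian family with $\theta=\tanh\eta$, the limit at $\theta=-1$ is singular. If $Y_1,Y_2$ are the normal scores, then $\log|(Y_1+Y_2)/(Y_1-Y_2)|$ equals $\eta(X)$ plus an error with a known law. Regression residuals therefore give exact tests that are not powerless. Table \ref{table1} collects these conclusions.

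\begin{table}[h!]
\centering
\caption{Exact tests of a linear calibration function, with known margins and unknown covariate density.}
\label{table1}
\begin{tabular}{lll}
\hline\hline
Family & Link $g(\theta)$ & Exact tests \\
\hline
Gumbel & $\log(\theta-1)$ & all powerless \\
Farlie--Gumbel--Morgenstern & $\tanh^{-1}\theta$ & all powerless \\
Ali--Mikhail--Haq & $\tanh^{-1}\theta$ & all powerless \\
Frank, $\theta>0$ & $\log\theta$, or $\theta^p$ with $p$ irrational & all powerless \\
Frank, $\theta>0$ & $\theta^p$ with $p\neq0$ rational & some have power \\
Gaussian & $\tanh^{-1}\theta$ & some have power \\
Frank & $\theta$ & as in Theorem \ref{thm:3} \\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{s:sec4}

The Wilks phenomenon looks the same in all regular conditional copula models, but its finite-sample counterpart does not. In the Frank model with the identity link, the null distribution can be made exact while retaining the first-order behaviour of the GLRT at every nonzero linear calibration function. In the Gumbel model with its customary link, or in the Frank model after a change of link, exactness removes all power.

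Theorem \ref{thm:1} does not exclude conservative finite-sample tests, such as those of \cite{BB:1994}. It shows that, in the models it covers, any such test with some power is biased. Theorem \ref{thm:3} is an existence result. Its construction uses sample splitting, randomization and tuning constants that change slowly with $n$, and we make no claim about its power in small samples. We have not determined whether parts (ii) and (iii) can hold at $\eta_0\equiv0$. The Clayton family with the logarithmic link also remains open.

\appendix
\numberwithin{equation}{section}

\section{Regularity Conditions and Technical Proofs}

Condition (C1) is assumed throughout. Condition (C2) is used for the negative results, and (C3)--(C4) for the comparison with the GLRT.

\begin{list}{}{\leftmargin=3em \labelwidth=2.5em}
\item[(C1)] The covariate takes values in $[0,1]$. Its density $f$ is positive and Lipschitz continuous there, and otherwise unknown.
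\item[(C2)] The copula densities can be written as $c^{[z]}$, $z>0$, where $z\mapsto c^{[z]}$ extends to a holomorphic map from a complex neighbourhood of $[0,\infty)$ into $L^1([0,1]^2)$.
\item[(C3)] The kernel $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $K'$ has bounded variation. The bandwidth is deterministic, with $h\to0$ and $nh^2/(\log n)^3\to\infty$.
\item[(C4)] In $\lambda_n(h)$, the vectors $(\beta_0,h\beta_1)$ and $\bs a$ are optimized over $[-R,R]^2$. The constant $R$ exceeds $|a_0|+|a_1|$ for the coefficients of $\eta_0$.
\end{list}

\bigskip
In the lemmas below, $\E_\theta$ denotes expectation under the Frank copula. Let
$$
\Omega=\mathbb C\setminus\{\ii y: y\in\RR,\ |y|\ge2\pi\}.
$$
Let $\cH$ be the space of functions $m$ that are holomorphic on $\Omega$, real on $\RR$, and satisfy, for some $C$ and $N$,
\begin{equation}
\label{eq:H}
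|m'(\theta)|\le C(1+|\theta|)^N|\re\theta|^{-1/2},\qquad \re\theta\ne0 .
\end{equation}
Such functions have polynomial growth. It follows that $\cH$ is closed under the divided difference $m\mapsto\{m(\theta)-m(\theta_0)\}/(\theta-\theta_0)$ for each real $\theta_0$.

A \emph{weight} is a bounded measurable real function $w$ on $(0,\infty)$ that vanishes for $t>1/2$. Each weight defines a bounded statistic
$$
T_w(\U)=\tfrac12\,w(|U_1-\tfrac12|)\,\sgn(U_1-\tfrac12)\,\sgn(U_2-\tfrac12).
$$
Finally, put $\xi(\theta,\U)=\ell_1(\theta,\U)/\sigma(\theta)$, $\xi_i=\xi\{\eta_0(X_i),\U_i\}$ and
$$
Q_n=\sum_{i<j}W(X_i,X_j)\,\xi_i\xi_j,\qquad
W(x,x')=\frac{L\{(x-x')/h\}}{nh\{\nu_nf(x)f(x')\}^{1/2}} .
$$
The following five lemmas are proved after the theorems.

\begin{lem}
\label{lem:1}
If $q$ is a real polynomial that vanishes at the four corners of the unit square, then $\theta\mapsto\E_\theta\, q(\U)$ extends to an element of $\cH$.
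\end{lem}

\begin{lem}
\label{lem:2}
For every $m\in\cH$ there are a polynomial $P$ and finitely many weights $w_j$ such that
$$
m(\theta)=P(\theta)+\sum_{j\ge0}\theta^j\,\E_\theta T_{w_j},\qquad\theta\in\RR .
$$
\end{lem}

\begin{lem}
\label{lem:3}
{\rm (a)} For every integer $r\ge1$ there are bounded functions $p_0,p_1$ of $\U$ such that $\E_\theta p_1=\theta^{2r}\,\E_\theta p_0$ for all $\theta$, and $\theta\,\E_\theta p_0>0$ for $\theta\ne0$.

{\rm (b)} There are bounded functions $q_0,q_1$ of $\U$ such that $\E_\theta q_0+\theta^2\,\E_\theta q_1=\theta$ for all $\theta$.
\end{lem}

\begin{lem}
\label{lem:4}
Condition on covariate values such that every interval of length $h$ contains $O(nh)$ of them. Let the pairs $(\alpha_i,\beta_i)$ be independent, with
$$
\E\alpha_i^2\le A^2,\quad |\E\alpha_i|\le A\rho_n,\quad \E\beta_i^2\le B^2,\quad |\E\beta_i|\le B\rho_n .
$$
Suppose that $|c_{ij}|\le(nh^{1/2})^{-1}\mathbf 1\{|X_i-X_j|\le4h\}$, and that $c_{ij}=0$ unless $i$ or $j$ belongs to a set $I$. Then
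$$
\E\Big(\sum_{i\ne j}c_{ij}\alpha_i\beta_j\Big)^2=O(A^2B^2|I|/n).
$$
\end{lem}

By Bernstein's inequality, the covariates satisfy the condition of Lemma \ref{lem:4} with probability tending to one. We use this without further comment.

\begin{lem}
\label{lem:5}
In the setting of Theorem \ref{thm:3}, $\bar\lambda_n=Q_n+o_p(1)$ under \eqref{eq:local} and \eqref{eq:orth}, including the case $\Delta_n=0$.
\end{lem}

Under the null, Lemma \ref{lem:5} is the type of expansion obtained by \cite{FZZ:2001} and \cite{ACY:2012}. We prove it because we also need it under \eqref{eq:local}, and because the assumption $\ell_2<0$ of the latter paper fails for the Frank family. Indeed, $c_\theta(\frac12,\frac12)=(\theta/4)\coth(\theta/4)$ has a minimum at $\theta=0$.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:1}}.\ \
Every linear calibration function is a uniform limit of smooth nonlinear ones, and the power is continuous along such limits by (C2). Hence an unbiased test is exact.

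Let $\varphi$ be exact. Averaging over permutations of the sample, we may assume that it is symmetric. Define
$$
B(\bs z;\bs x)=\int\varphi(\bs u_1,x_1,\ldots,\bs u_n,x_n)\prod_{i=1}^nc^{[z_i]}(\bs u_i)\dd\bs u_i\;-\;\alpha .
$$
For each $\bs x$, this is holomorphic in $\bs z$ near $[0,\infty)^n$.

Fix $\bs a$, and let $z_{\bs a}(x)$ be the index that corresponds to $\eta=a_0+a_1x$. The function $B(z_{\bs a}(x_1),\ldots,z_{\bs a}(x_n);\bs x)$ is bounded and symmetric, and it integrates to zero against $\prod_i f(x_i)$ for every positive Lipschitz $f$. Take $f=\sum_jt_jf_j$ with $t_j>0$ and extract the coefficient of $t_1\cdots t_n$. The function then integrates to zero against every product $\prod_if_i(x_i)$ of positive Lipschitz functions, so it vanishes almost everywhere. Using a countable dense set of values of $\bs a$ and continuity, we obtain, for almost every $\bs x$,
\begin{equation}
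\label{eq:zero}
B(z_{\bs a}(x_1),\ldots,z_{\bs a}(x_n);\bs x)=0\qquad\text{for all }\bs a .
\end{equation}
By analyticity in $\bs a$, exactness on an open set of coefficients gives the same conclusion. Fix such an $\bs x$ whose coordinates are also linearly independent over the rationals, and omit it from the notation.

\emph{Logarithmic link.} Choose $a_0$ so negative that $B$ is holomorphic on the polydisc $\max_i|z_i|<e^{a_0+1}$. The function $a_1\mapsto B(e^{a_0+a_1x_1},\ldots,e^{a_0+a_1x_n})$ is holomorphic on the strip $|\re a_1|<1$. It vanishes for real $a_1$ by \eqref{eq:zero}, and hence for $a_1=\ii y$, $y\in\RR$. By Kronecker's theorem, the points $(e^{\ii yx_1},\ldots,e^{\ii yx_n})$ are dense in the unit torus. Thus $B$ vanishes on the torus $|z_1|=\cdots=|z_n|=e^{a_0}$, and Cauchy's formula shows that its Taylor coefficients at the origin are all zero.

\emph{Irrational power.} Write $z_{\bs a}(x)=\tau(1+bx)^{1/p}$, where $\tau>0$ and $b>-1$ are free. Expanding \eqref{eq:zero} in powers of $\tau$ shows that each homogeneous Taylor polynomial $B_N$ of $B$ satisfies
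$$
B_N\{(1+bx_1)^{1/p},\ldots,(1+bx_n)^{1/p}\}=0 .
$$
Continue this identity in $b$ along a loop based at $0$ that winds $m_i$ times around $-1/x_i$ for each $i$. It follows that $B_N(e^{2\pi\ii m_1/p},\ldots,e^{2\pi\ii m_n/p})=0$ for all integers $m_i$. These points are dense in the unit torus, so $B_N=0$.

In both cases $B$ vanishes near the origin, and therefore on $[0,\infty)^n$. Since this holds for almost every $\bs x$, the test is powerless. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:2}}.\ \
If $p$ is zero or irrational, apply Theorem \ref{thm:1}. Let $p=r/s$, so that $\theta^{2r}=\eta^{2s}$. Apply Lemma \ref{lem:3}(a) with $|r|$, exchanging $p_0$ and $p_1$ if $r<0$. This gives $\E_\theta p_1=\eta^{2s}\E_\theta p_0$ and $\E_\theta p_0>0$ for $\theta>0$. With all indices running over $1,\ldots,2s+2$, put
$$
S=\prod_{i<j}|X_i-X_j|\;\sum_{i}p_1(\U_i)\prod_{j\ne i}\frac{p_0(\U_j)}{X_i-X_j}.
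$$
This statistic is bounded. Given distinct covariates, its mean is a positive multiple of the divided difference of $\eta^{2s}$ of order $2s+1$ at those points. That difference is zero when $\eta$ is linear, and equals one when $\eta^{2s}=1+x^{2s+1}$. For $\alpha\in(0,1)$ and small $c>0$, the test $\alpha+cS$ is therefore exact and not powerless. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:3}}.

\medskip
\noindent\emph{Step 1: polynomial estimating functions.}
Fix $\theta_0$ and $\varepsilon>0$. Polynomials that vanish at the corners are dense in $L^2(c_{\theta_0})$, so one of them, $q$, lies within $\varepsilon/2$ of $\xi(\theta_0,\cdot)$. By Lemma \ref{lem:1}, the divided difference of $\E_\theta q$ at $\theta_0$ belongs to $\cH$. Let $P$ and $w_j$ represent it as in Lemma \ref{lem:2}, and set
$$
G(\theta,\U)=q(\U)-\E_{\theta_0}q-(\theta-\theta_0)\Big\{P(\theta)+\sum_j\theta^jT_{w_j}(\U)\Big\}.
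$$
This is a polynomial in $\theta$ with bounded coefficients, and
\begin{equation}
\label{eq:G1}
\E_\theta\,G(\theta,\U)=0\qquad\text{for all }\theta\in\RR .
\end{equation}
By continuity, for all $\theta$ near $\theta_0$,
\begin{equation}
\label{eq:G2}
\E_\theta\{G(\theta,\U)-\xi(\theta,\U)\}^2\le\varepsilon^2 .
\end{equation}

\medskip
\noindent\emph{Step 2: statistics of six observations.}
Take $p_0,p_1,q_0,q_1$ from Lemma \ref{lem:3} with $r=1$, and write $\psi(\theta)=\E_\theta p_0$. Let $e_1,e_2,e_3$ be the Lagrange interpolation polynomials for $X_1,X_2,X_3$, and let $v=\prod_{i<j\le3}|X_i-X_j|$. Define
$$
A_*=v\prod_{i\le3}p_0(\U_i),\qquad
A(x)=v\sum_{i\le3}e_i(x)\,p_1(\U_i)\prod_{j\le3,\,j\ne i}p_0(\U_j),
$$
with $A=0$ if $v=0$. For $i=4,5,6$, let $B_i=A_*q_0(\U_i)+A(X_i)q_1(\U_i)$. All of these are bounded. If $\eta$ is linear, then $\eta^2$ equals its quadratic interpolant. Writing $\bs X$ for the covariates, we get
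$$
\E\{A(x)\mid\bs X\}=\eta(x)^2\,\E(A_*\mid\bs X),\qquad \E(B_i\mid\bs X)=\eta(X_i)\,\E(A_*\mid\bs X).
$$
For $\delta_0>0$, let $\chi=\sgn(X_5-X_4)\,\mathbf 1\{|X_i-X_1|\le\delta_0,\ i=2,3,6\}$ and
$$
\bs N=(N_*,N_0,N_1)=\chi\,p_0(\U_6)\,\big((X_5-X_4)A_*,\ X_5B_4-X_4B_5,\ B_5-B_4\big).
$$
Then, for every linear $\eta$,
\begin{equation}
\label{eq:ratio}
\E(N_j\mid\bs X)=a_j\,\E(N_*\mid\bs X),\qquad j=0,1 .
\end{equation}
As $\delta_0\to0$, $\delta_0^{-6}\E N_*$ converges to a positive constant times $\E|X_5-X_4|\int\psi\{\eta(x)\}^4f(x)^4\dd x$. This limit is positive when $\bs a\ne\bs 0$.

The statistic
$$
N^\dagger=(X_5-X_6)B_4+(X_6-X_4)B_5+(X_4-X_5)B_6
$$
has conditional mean zero under ${\rm H}_0$. Suppose that $\eta$ is as in (iv). Then its graph contains three non-collinear points at which $\eta\ne0$. Otherwise $\eta(x)\in\{0,l(x)\}$ for a single linear function $l$, and differentiability would force $\eta$ to be linear. When both $(X_1,X_2,X_3)$ and $(X_4,X_5,X_6)$ equal the abscissae of these points, $\E(N^\dagger\mid\bs X)\ne0$. By continuity, the same holds on a set of positive probability.

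\medskip
\noindent\emph{Step 3: reduction and pilot estimates.}
For an integer $k\ge2$, let $\cC_k$ be the class of models \eqref{eq:local}--\eqref{eq:orth} in which $1/k\le|\bs a|\le k$, $|\Delta_n|\le k$, $f\ge1/k$, and $f$ has Lipschitz constant at most $k$. Put $m=\lceil nh^{1/4}\rceil$, so that $m=o(n)$ and $m^{-1/2}=o(\rho_n)$. Reserve the last $6m$ observations for Step 7.

From the other observations we shall construct $Z_n^{(k)}$ satisfying (i) such that, for all large $n$ and uniformly over $\cC_k$,
\begin{equation}
\label{eq:goal}
\PP(Z_n^{(k)}<Q_n-1/k)\le1/k,\qquad\text{and}\qquad
\PP(Z_n^{(k)}>Q_n+1/k)\le1/k\ \text{ if }\Delta_n=0 .
\end{equation}
We use a small $\delta>0$ depending on $k$, and a smaller $\varepsilon>0$ depending on $k$ and $\delta$. Constants $C$ depend only on $k$ and $K$. The $O$ and $o$ terms may also depend on $\delta$ and $\varepsilon$. All probability bounds are uniform over $\cC_k$. Whenever $n$ is too small for the construction, the statistic is an independent $N(0,1)$ variable.

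By compactness, each $\theta\in[-2k-2,2k+2]$ can be assigned measurably one of finitely many functions $G$ from Step 1 so that \eqref{eq:G2} holds. Let $d\ge1$ bound their degrees. The convergence in Step 2 is uniform over the null models in $\cC_k$, so we can fix $\delta_0$ such that $\E N_*\ge c_k>0$ for these models.

Set aside one pilot group and $d$ auxiliary groups, each consisting of $m$ blocks of six observations. The remaining $n'\sim n$ observations form the main sample, indexed by $1,\ldots,n'$. Let $\bar{\bs N}$ be the average of $\bs N$ over the pilot blocks, and put
$$
\check{\bs a}=(\bar N_0,\bar N_1)/\bar N_*,\qquad\check\eta(x)=\check a_0+\check a_1x .
$$
If $\bar N_*<c_k/2$ or $|\check{\bs a}|>k+1$, output an independent $N(0,1)$ variable. Passing from $\eta_0$ to $\eta$ changes $\E\bs N$ by at most $C\rho_n$. Hence, with probability tending to one, this exception does not occur and $|\check{\bs a}-\bs a|\le C\rho_n$. If $\Delta_n=0$, then $|\check{\bs a}-\bs a|=o_p(\rho_n)$.

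Let $\check f\ge1/(2k)$ be a uniformly consistent truncated histogram based on the pilot covariates. Define $\check W$ as $W$, with $\check f$ in place of $f$. We condition on the pilot group in Steps 4--6.

\medskip
\noindent\emph{Step 4: an observable version of $Q_n$.}
For $i\le n'$, let $G$ be the function assigned to $\check\eta(X_i)$. Define the polynomial $G_i(\bs b)=G(b_0+b_1X_i,\U_i)$, and put
$$
y_i=G_i(\check{\bs a}),\quad H_j=\sum_{i<j}\check W(X_i,X_j)y_i,\quad
M_j=\sum_{i\le j}H_iy_i,\quad t_j=\sum_{i\le j}(H_iy_i)^2 .
$$
Expanding the density around $\check\eta$ and using \eqref{eq:G1} gives, at $x=X_i$,
$$
\E(y_i\mid X_i)=(\eta-\check\eta)\,\E_{\check\eta}\{G(\check\eta,\U)\ell_1(\check\eta,\U)\}+O(\rho_n^2).
$$
By \eqref{eq:G2}, the expectation on the right is within $\varepsilon\sigma(\check\eta)$ of $\sigma(\check\eta)$. Similarly, $\E(\xi_i\mid X_i)=\sigma(\eta_0)\rho_n\Delta_n+O(\rho_n^2)$. Therefore
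$$
y_i=\xi_i+l(X_i)+\alpha_i,\qquad l=\sigma(\eta_0)(\eta_0-\check\eta),
$$
where, for large $n$, $\alpha_i$ satisfies the conditions of Lemma \ref{lem:4} with $A=C\varepsilon$. Also $|\E(y_i^2\mid X_i)-1|\le C\varepsilon$.

By Lemma \ref{lem:4}, $M_{n'}$ has conditional $L^2$ norm at most $C$. Removing the $\alpha_i$ changes it by at most $C\varepsilon$ in that norm, and replacing $\check W$ by $W$ changes it by $o_p(1)$. What remains is
\begin{equation}
\label{eq:three}
\sum_{i<j}W(X_i,X_j)\xi_i\xi_j+\sum_js_j\xi_j+\frac12\sum_js_j\,l(X_j),\qquad s_j=\sum_{i\ne j}W(X_i,X_j)\,l(X_i),
\end{equation}
with all sums over the main sample. The first sum is $Q_n+o_p(1)$, by Lemma \ref{lem:4} applied without conditioning on the pilot responses.

The function $l/\rho_n$ is bounded and Lipschitz, and $\int L=1$. By Bernstein's inequality, $s_j=\nu_n^{-1/2}\{l(X_j)+o_p(\rho_n)\}$ uniformly for $X_j\in[2h,1-2h]$, and $s_j=O_p(h^{1/2}\rho_n)$ uniformly in $j$. Note that $n\rho_n^2\nu_n^{-1/2}=O(1)$. The second sum in \eqref{eq:three} has conditional variance $O_p(h^{1/2})$ and conditional mean
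$$
n\rho_n\nu_n^{-1/2}\int(\eta_0-\check\eta)\,\Delta_n\,\sigma^2(\eta_0)f+o_p(1)=o_p(1),
$$
by \eqref{eq:orth}. The third sum equals $\frac12\nu_n^{-1/2}\sum_jl(X_j)^2+o_p(1)$. Its leading term is nonnegative, and is $o_p(1)$ if $\Delta_n=0$. For $\varepsilon$ small enough and $n$ large, we conclude that
\begin{equation}
\label{eq:MQ}
\PP(M_{n'}<Q_n-\delta)\le\delta,\qquad\text{and}\qquad\PP(M_{n'}>Q_n+\delta)\le\delta\ \text{ if }\Delta_n=0 .
\end{equation}

\medskip
\noindent\emph{Step 5: a stopped martingale.}
Partition $\RR$ into cells $J_r$, consisting of the two half-lines outside $[-1/\delta,1/\delta]$ and finitely many intervals of positive length at most $\delta$. Let
$$
u_r(t,x)=\PP\{N(x,1+\delta-t)\in J_r\}.
$$
These functions sum to one and satisfy $\partial_tu_r+\frac12\partial_x^2u_r=0$. Their derivatives are bounded on $t\le1+3\delta/4$. Define the polynomials
$$
P_{r,j}(\bs b)=\sum_{i\le j}\partial_xu_r(t_{i-1},M_{i-1})\,H_i\,G_i(\bs b).
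$$
Let $\tau$ be the first $j\ge0$ at which $j=n'$, or $t_j>1+\delta/2$, or $|H_{j+1}|>n^{-1/8}$, or a coefficient of some $P_{r,j}$ exceeds $n^{1/2}h^{1/5}$ in absolute value. Put $P_r=P_{r,\tau}$. Clearly $\sum_rP_r=0$.

Given all the covariates and the pilot group, $H_i$ is predictable and $\tau$ is a stopping time for $\U_1,\ldots,\U_{n'}$. By \eqref{eq:G1}, under \emph{every} linear $\eta$ the corresponding conditional expectation satisfies
\begin{equation}
\label{eq:mean0}
\E\,P_r(\bs a)=0 .
\end{equation}
For every sample, the coefficients of $P_r$ are $O(n^{1/2}h^{1/5})$. The increments of $M_j$ up to time $\tau$ are $O(n^{-1/8})$, and their squares are the increments of $t_j$. Taylor's formula and the equation for $u_r$ thus give, again for every sample,
\begin{equation}
\label{eq:ito}
P_r(\check{\bs a})=u_r(t_\tau,M_\tau)-u_r(0,0)+O(n^{-1/8}).
\end{equation}

We claim that under $\cC_k$, with probability tending to one,
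\begin{equation}
\label{eq:nostop}
\tau=n'\qquad\text{and}\qquad|t_{n'}-1|\le\delta/4 .
\end{equation}
To prove this, regard the main observations $(\U_i,X_i)$ as independent and identically distributed, and use their natural filtration. We check the three stopping rules in turn.

First, given $X_j$, the variable $H_j$ is a sum of independent terms. Each is $O(n^{-1}h^{-1/2})$, is nonzero with probability $O(h)$, and has mean $O(h^{1/2}\rho_n/n)$. Hence $\E H_j^4=O(n^{-2})$ and $\PP(\max_j|H_j|>n^{-1/8})=O(n^{-1/2})$.

Second, $t_{n'}$ differs by a martingale of variance $O(1/n)$ from
$$
\sum_{i,j}\{n'-\max(i,j)\}\,\Gamma(X_i,X_j)\,y_iy_j,
$$
where
$$
\Gamma(x',x'')=\int\check W(x',x)\check W(x'',x)\,\E(y_1^2\mid X_1=x)f(x)\dd x .
$$
The function $\Gamma$ is $O(n^{-2})$ and vanishes for $|x'-x''|>4h$. By Lemma \ref{lem:4}, the off-diagonal terms sum to $O_p(h^{1/2})$. For $x\in[2h,1-2h]$, the definition of $\nu_n$ gives $|n^2f(x)\Gamma(x,x)-2|\le C\varepsilon$. The diagonal sum therefore has mean within $C\varepsilon$ of one, and its variance is $O(1/n)$. Taking $\varepsilon$ small gives the bound on $t_{n'}$.

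Third, each coefficient of $P_{r,j}$ is a partial sum of terms $b_iH_i\gamma(\U_i,X_i)$, where $b_i$ is bounded and predictable and $\gamma$ is bounded. The martingale part has variance $O(1)$. The conditional mean of the $i$th term is $b_i\sum_{i'<i}y_{i'}\gamma^*(X_{i'})$, where
$$
\gamma^*(x)=\E\{\check W(x,X)\gamma(\U,X)\}=O(h^{1/2}/n).
$$
Its expected absolute value is $O\{h^{1/2}(n^{-1/2}+\rho_n)\}=O(n^{-1/2}h^{1/4})$. The largest coefficient, over all $j$, is thus $O_p(n^{1/2}h^{1/4})=o_p(n^{1/2}h^{1/5})$. This proves \eqref{eq:nostop}.

\medskip
\noindent\emph{Step 6: eliminating $\bs a$.}
Put $\kappa_n=n^{-1/2}h^{-1/6}$. In each auxiliary group, form the partial sums $(V_*,V_0,V_1)$, over successive blocks, of
$$
(N_*,\ N_0-\check a_0N_*,\ N_1-\check a_1N_*)/(m\bar N_*).
$$
Stop after $m$ blocks, or as soon as $V_*\notin[-\kappa_n,1+\kappa_n]$ or $\max(|V_0|,|V_1|)>\kappa_n$. The overshoot is $O(1/m)=o(\kappa_n)$. Under every linear $\eta$, optional stopping and \eqref{eq:ratio} give $\E V_j=(a_j-\check a_j)\E V_*$, conditionally on the covariates and the pilot group.

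Define a random linear functional $\Lambda$ on polynomials of degree at most $d$ as follows. It sends $(b_0-\check a_0)^i(b_1-\check a_1)^j$ to the product of $V_0$ from the first $i$ groups, $V_1$ from the next $j$ groups, and $V_*$ from the remaining groups. By independence, $\E\Lambda(P)=P(\bs a)\,\E\Lambda(1)$ for each fixed $P$. Since $\Lambda$ is conditionally independent of $P_r$, \eqref{eq:mean0} gives $\E\Lambda(P_r)=0$ under every linear $\eta$.

For every sample, $-o(1)\le\Lambda(1)\le1+o(1)$ and
$$
\Lambda(P_r)=\Lambda(1)P_r(\check{\bs a})+O(\kappa_nn^{1/2}h^{1/5})=\Lambda(1)P_r(\check{\bs a})+O(h^{1/30}).
$$
Set $\pi_r=u_r(0,0)+(1-\delta)\Lambda(P_r)$. By \eqref{eq:ito},
\begin{equation}
\label{eq:pi}
\pi_r=\{1-(1-\delta)\Lambda(1)\}\,u_r(0,0)+(1-\delta)\Lambda(1)\,u_r(t_\tau,M_\tau)+o(1),
\end{equation}
where the error bound is deterministic. In particular, $\pi_r\ge\delta u_r(0,0)-o(1)$. Since $\sum_r\pi_r=1$, the $\pi_r$ form a probability vector for every sample once $n$ is large.

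Choose a cell with these probabilities, draw $Z^*$ from $N(0,1+\delta)$ conditioned on that cell, and put $Z_n^{(k)}=Z^*/(1+\delta)^{1/2}$. Under every linear $\eta$, the conditional mean of $\pi_r$ is $u_r(0,0)$. Hence $Z_n^{(k)}$ satisfies (i).

Under $\cC_k$, Kolmogorov's inequality shows that the sum of $\bs N/m$ over the first $j$ blocks of an auxiliary group is $(j/m)\bar{\bs N}+O_p(m^{-1/2})$, uniformly in $j$. Since $m^{-1/2}=o(\kappa_n)$, no group stops early with probability tending to one, and $\Lambda(1)=1+o_p(1)$. By \eqref{eq:nostop} and \eqref{eq:pi}, the vector $(\pi_r)$ is then within $\delta+o_p(1)$, in total variation, of the cell probabilities of a normal law with mean $M_{n'}$ and variance at most $2\delta$. Chebyshev's inequality and the $L^2$ bound on $M_{n'}$ give, for large $n$,
$$
\PP\big(|Z_n^{(k)}-M_{n'}|>3\delta^{1/4}\big)\le C\delta^{1/2}.
$$
Together with \eqref{eq:MQ}, this proves \eqref{eq:goal} for small $\delta$.

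\medskip
\noindent\emph{Step 7: conclusion.}
Let $k_n\to\infty$ so slowly that \eqref{eq:goal} holds with $k=k_n$ for all large $n$. By Lemma \ref{lem:5}, $Z_n^{(k_n)}$ satisfies (i)--(iii). Let $\Pi_2$ be its upper-tail normal $p$-value.

To obtain (iv), compute $N^\dagger$ in each of the $m$ reserved blocks. Draw independent signs $\epsilon_j$ with conditional means $N_j^\dagger/\|N^\dagger\|_\infty$. Under ${\rm H}_0$ they are independent fair signs given the covariates. Let $\bs X_{(j)}\in[0,1]^6$ be the covariates of block $j$, and consider
$$
D_m=\sup_{\bs x}\Big|m^{-1}\sum_{j\le m}\epsilon_j\mathbf 1\{\bs X_{(j)}\le\bs x\}\Big| .
$$
Its conditional null law is known, so it has an exactly uniform randomized $p$-value $\Pi_1$. Hoeffding's inequality gives $\Pi_1\le2(m+1)^6\exp(-mD_m^2/2)$. In case (iv), Step 2 and the law of large numbers show that $D_m$ is bounded away from zero with probability tending to one. Since $m\ge n^{7/8}$ for large $n$, it follows that $\PP(\Pi_1\le1/n)\to1$.

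Define $\Pi=\Pi_1$ if $\Pi_1\le1/n$, and $\Pi=1/n+(1-1/n)\Pi_2$ otherwise. Let $Z_n$ be the upper $\Pi$-quantile of $N(0,1)$. Under ${\rm H}_0$, the variables $\Pi_1$ and $\Pi_2$ are conditionally independent and uniform, so $\Pi$ is conditionally uniform. This gives (i), and (iv) follows from the preceding paragraph. We always have $\Pi\le\Pi_2+1/n$, and under ${\rm H}_0$ we have $\Pi=\Pi_2+o_p(1)$. Since $Q_n=O_p(1)$, properties (ii) and (iii) are preserved. \hfill$\Box$

\subsection*{Additional Technical Details}

\noindent{\bf Proof of Lemma \ref{lem:1}}.\ \
Let $\theta>0$, and use the coordinates $(x,y)=\theta\bs u$ on $[0,\theta]^2$. Write
$$
D=e^{-x}+e^{-y}-e^{-x-y}-e^{-\theta},\qquad \kappa=\frac{(1-e^{-\theta})e^{-x-y}}{D^2},\qquad\beta(\theta)=\frac1{e^\theta-1}.
$$
For real $s,t$, put
$$
I(\theta)=\iint\kappa\,e^{sx+ty}\dd x\dd y=\theta\,\E_\theta\, e^{\theta(sU_1+tU_2)} .
$$
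The function $H=\log\{(1-e^{-\theta})/D\}-\min(x,y)$ vanishes on the boundary of the square. Its mixed derivative in $x$ and $y$ is $\kappa$ minus the measure $\dd x$ on the diagonal. With $A(\theta)=\iint He^{sx+ty}$, integration by parts gives
\begin{equation}
\label{eq:IA}
I=stA+\int_0^\theta e^{(s+t)x}\dd x .
\end{equation}
Direct differentiation gives
$$
F:=(\partial_\theta+\partial_x+\partial_y)H=\beta-e^{-x-y}/D,\qquad\partial_\theta F=\beta'+\beta\kappa .
$$
Because $H$ vanishes on the boundary, $A'-(s+t)A=\iint Fe^{sx+ty}$. The function $F$ vanishes on the moving edges $x=\theta$ and $y=\theta$, so a second differentiation also produces no boundary term. The integral in \eqref{eq:IA} is annihilated by $\partial_\theta(\partial_\theta-s-t)$. Hence
\begin{equation}
\label{eq:ode}
I''=(s+t)I'+st\,\beta I+(e^{s\theta}-1)(e^{t\theta}-1)\beta' .
\end{equation}
Let $I_{jk}(\theta)=\theta^{j+k+1}\E_\theta(U_1^jU_2^k)$. This is a monomial if $jk=0$. For $j,k\ge1$, compare coefficients of $s^jt^k$ in \eqref{eq:ode} and integrate from zero to obtain
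\begin{equation}
\label{eq:rec}
I_{jk}'=\theta^{j+k}\beta+jI_{j-1,k}+kI_{j,k-1}+\int_0^\theta\beta(z)\{jk\,I_{j-1,k-1}(z)-(j+k)z^{j+k-1}\}\dd z .
\end{equation}

Call a holomorphic function on $\Omega$ \emph{moderate} if it is bounded by a constant times a power of $(1+|\theta|)\log(2+1/|\re\theta|)$. The domain $\Omega$ is star-shaped, and we integrate along the segment $[0,\theta]$. On the part of the segment with $|z|\ge1$ we have $|\re z|\ge|\re\theta|/|\theta|$. Also,
$$
|\beta(z)|\le C\{1+1/\operatorname{dist}(z,2\pi\ii\mathbb Z)\}.
$$
There are $O(|\theta|)$ poles within distance one of this part, so the integral of $|\beta|$ over it is at most $C|\theta|\log(2+|\theta|/|\re\theta|)$. Consequently, if $\phi$ is moderate, so is $\int_0^\theta\phi$. If also $\phi(0)=0$, then $\int_0^\theta\beta\phi$ is moderate.

By induction on $j+k$ in \eqref{eq:rec}, $I_{jk}$ extends to a moderate function, and $I_{jk}'-\theta^{j+k}\beta$ is moderate for $j,k\ge1$. The moments are analytic near the whole real axis, so $\theta^{-j-k-1}I_{jk}$ is their holomorphic extension to $\Omega$. On $|\theta|\ge1$, the derivative of a moment with $j,k\ge1$ equals $\beta/\theta$ plus a term with a moderate bound. For $q=\sum q_{jk}u_1^ju_2^k$, the total coefficient of $\beta/\theta$ is
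$$
\sum_{j,k\ge1}q_{jk}=q(1,1)-q(1,0)-q(0,1)+q(0,0)=0 .
$$
Thus the derivative of $\E_\theta q$ is moderate, which implies \eqref{eq:H}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:2}}.\ \
In this proof and the next, sums over $k$ run over the odd positive integers. For $\omega$ vanishing on $t>1/2$, define
$$
\cZ\omega(t)=\sum_k\omega(kt),\qquad
\cS\omega(\theta)=\int_0^{1/2}\omega(t)\,\frac{4\theta t}{\pi^2+\theta^2t^2}\dd t,
$$
the latter when $\int t|\omega|<\infty$. Let $\zeta_o(z)=(1-2^{-z})\zeta(z)$, the continuation of $\sum_kk^{-z}$. Mellin transforms are written $\tilde\omega(z)=\int_0^\infty\omega(t)t^{z-1}\dd t$.

For the Frank copula, $\PP(U_2\le u_2\mid U_1=u_1)=e^{-\theta u_1}(1-e^{-\theta u_2})/D$. At $u_2=1/2$ this equals $\{1+e^{\theta(u_1-1/2)}\}^{-1}$. The expansion $\tanh(x/2)=\sum_k4x/(x^2+\pi^2k^2)$ therefore gives, for every weight,
\begin{equation}
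\label{eq:Tw}
\E_\theta T_w=\int_0^{1/2}w(t)\tanh(\theta t/2)\dd t=\cS\cZ w(\theta).
\end{equation}
The definition of $\cS$ gives
\begin{equation}
\label{eq:shift}
\theta^2\,\cS(t^2\omega)+\pi^2\,\cS\omega=4\theta\int t\,\omega(t)\dd t .
\end{equation}
Call $\omega$ \emph{representable} if $\omega=\sum_{j=0}^Jt^{-2j}\cZ w_j$ for some weights $w_j$. If such an $\omega$ is bounded, then repeated use of \eqref{eq:shift} gives, modulo polynomials in $\theta$,
\begin{equation}
\label{eq:module}
\cS\omega\equiv(-\theta^2/\pi^2)^J\cS(t^{2J}\omega)\equiv\sum_j(-\theta^2/\pi^2)^j\,\E_\theta T_{w_j}.
\end{equation}

\emph{Reduction to a H\"older function.} The even part of $m$ is $m(0)$ plus $\theta$ times an odd element of $\cH$, so we may assume that $m$ is odd. By \eqref{eq:H}, $m$ extends continuously to the imaginary axis from either side. Integrating $m'$ along three sides of a square shows that the boundary values are locally H\"older continuous of order $1/2$, with constants of polynomial growth.

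Since $m(-\bar\theta)=-\overline{m(\theta)}$, the jump of $m$ across the axis at $\ii y$ is $2b(y)$, where $b(y)=\re m(\ii y+0)$. The function $b$ is even and vanishes for $|y|\le2\pi$. For large $N$, Cauchy's formula applied to $m(z)/\{z^{2N+1}(z-\theta)\}$ yields
$$
m(\theta)=P(\theta)+c\,\theta^{2N+1}\int_{2\pi}^\infty\frac{b(y)}{y^{2N}(y^2+\theta^2)}\dd y=P(\theta)+\theta^{2N}\cS\omega(\theta).
$$
Here $P$ is a polynomial, $c$ is real, and $\omega(t)$ is a real multiple of $t^{2N-1}b(\pi/t)$. For large $N$, the extension of $\omega$ by zero is H\"older continuous of order $1/2$ on $\RR$. By \eqref{eq:module}, it suffices to show that every such $\omega$ is representable.

\emph{Reduction to a smooth function.} Let $w(t)=\sum_k\mu(k)\omega(kt)$, where $\mu$ is the M\"obius function, so that $\cZ w=\omega$. On $[t,\infty)$ the function $w$ is $O(1/t)$ and has H\"older constant $O(t^{-3/2})$.

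Take a smooth dyadic partition of unity $\chi_l$, $l\ge4$, on $(0,1/16]$, with $\chi_l$ supported in $[2^{-l-1},2^{-l+1}]$. Mollifying $\chi_lw$ at scale $2^{-3l}$ changes it by $O(1)$, uniformly in $l$. Let $w^\sharp$ be the sum of the mollified pieces. Their supports have bounded overlap, so $w-w^\sharp$ is a weight.

It remains to represent $\cZ w^\sharp$. This function is smooth, vanishes for $t\ge1/4$, and each of its derivatives grows at most polynomially as $t\to0$. Representability is preserved under multiplication by $t^{-2}$. After multiplying by a high even power of $t$, we may therefore assume that $\omega$ is smooth, vanishes for $t\ge1/4$, and satisfies $(t\partial_t)^j\omega=O(t)$ for $j\le10$. Then $\tilde\omega$ is holomorphic on $\re z>-1$, and is $O\{(1+|z|)^{-10}\}$ on $0\le\re z\le4$.

\emph{The smooth case.} We use two standard consequences of the Euler product, the functional equation and the convexity bound for $\zeta$ \citep[Chapters II and V]{Titchmarsh:1986}. The product $|\zeta_o(z)\zeta_o(z-2)|$ is bounded away from zero on $5/4\le\re z\le7/4$. Away from its pole at $z=3$, $\zeta_o(z-2)=O\{(1+|z|)^3\}$ on $0\le\re z\le4$.

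Let $\Phi$ be the inverse Mellin transform of $\tilde\omega(z)/\{\zeta_o(z)\zeta_o(z-2)\}$ in the first of these strips. It is real, and
$$
(t\partial_t)^j\Phi=O\{\min(t^{-5/4},t^{-7/4})\},\qquad j\le8 .
$$
Use a smooth cutoff to write $\Phi=\Phi_++\Phi_-$, where $\Phi_+$ vanishes for $t\ge1/2$ and $\Phi_-$ vanishes near zero. By moving a smooth bump from one term to the other, we can arrange that $\tilde\Phi_+(3)=0$. The transforms $\tilde\Phi_+$ and $\tilde\Phi_-$ are holomorphic on $\re z>5/4$ and $\re z<7/4$, respectively. Both are $O\{(1+|z|)^{-8}\}$ on closed vertical strips in these regions.

The two expressions
$$
\zeta_o(z-2)\tilde\Phi_-(z)\qquad\text{and}\qquad\tilde\omega(z)/\zeta_o(z)-\zeta_o(z-2)\tilde\Phi_+(z)
$$
agree on $5/4<\re z<7/4$. Together they define a function that is holomorphic and $O\{(1+|z|)^{-5}\}$ on $0\le\re z\le4$. Let $w_0$ be its inverse Mellin transform. Inversion on $\re z=0$ shows that $w_0$ is bounded. Inversion on $\re z=4$ shows that
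$$
w_0(t)=\sum_k\mu(k)\omega(kt)-\sum_kk^2\Phi_+(kt),
$$
so $w_0$ is a weight. The function $w_1=t^2\cZ\Phi_+$ is $O(t^{3/4})$ and is also a weight. Finally,
$$
\cZ w_0(t)=\omega(t)-\sum_kk^2\,\cZ\Phi_+(kt)=\omega(t)-t^{-2}\cZ w_1(t).
$$
Thus $\omega$ is representable. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:3}}.\ \
Let $\phi$ be a smooth even function supported in $(-1/2,1/2)$, with $\int\phi=0$. By Poisson summation, $F(t)=\sum_{j\ge1}\phi(jt)$ equals $-\phi(0)/2+O(t^N)$ as $t\to0$, for every $N$. Hence $\cZ\phi(t)=F(t)-F(2t)=O(t^N)$. It follows that
$$
w_0(t)=\sum_kk^{-2r}\phi(kt),\qquad w_1(t)=t^{-2r}\cZ\phi(t)
$$
are weights. They satisfy $\cZ w_0=t^{2r}\cZ w_1$. For $0\le j<r$,
\begin{equation}
\label{eq:mom}
\int t^{2j+1}\cZ w_1(t)\dd t=\zeta_o(2j+2)\int t^{2j+1-2r}\cZ\phi(t)\dd t .
\end{equation}

(a) On $t>0$ take $\phi=-b'$, where $b\ge0$ is a nonzero smooth function supported in $(0,1/2)$. The Mellin transform of $\cZ\phi$ is entire. By continuation from $\re z>1$ it equals $\zeta_o(z)\tilde\phi(z)$, which is a form of M\"untz's formula \citep[Section 2.11]{Titchmarsh:1986}. Since $\zeta_o$ vanishes at $0,-2,-4,\ldots$, all the integrals in \eqref{eq:mom} are zero. Using \eqref{eq:Tw} and applying \eqref{eq:shift} $r$ times gives
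$$
\theta^{2r}\,\E_\theta T_{w_0}=(-\pi^2)^r\,\E_\theta T_{w_1}.
$$
Take $p_0=T_{w_0}$ and $p_1=(-\pi^2)^rT_{w_1}$. With $J(x)=\sum_kk^{-2r-1}\tanh\{x/(2k)\}$,
$$
\E_\theta p_0=\int_0^\infty\phi(t)J(\theta t)\dd t=\theta\int_0^\infty b(t)J'(\theta t)\dd t .
$$
This has the sign of $\theta$, because $J'>0$.

(b) Take $r=1$ and $\phi(0)=1$. Frullani's formula gives $\int\cZ\phi(t)\dd t/t=F(0+)\log2=-(\log2)/2$. Since $\zeta_o(2)=\pi^2/8$, equations \eqref{eq:shift} and \eqref{eq:mom} give
$$
\theta^2\,\E_\theta T_{w_0}+\pi^2\,\E_\theta T_{w_1}=-\frac{\pi^2\log2}{4}\,\theta .
$$
Dividing by the constant on the right proves the claim. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:4}}.\ \
The matrix $(|c_{ij}|)$ has $O(|I|nh)$ nonzero entries. Its row and column sums are $O(h^{1/2})$, its total sum is $O(|I|h^{1/2})$, and its sum of squares is $O(|I|/n)$.

Split each variable into its mean and its centred part. The doubly centred sum has variance $O(A^2B^2|I|/n)$. Each of the two linear sums has variance $O(A^2B^2\rho_n^2|I|h)=O(A^2B^2h^{1/2}|I|/n)$. The constant term is $O(AB\rho_n^2|I|h^{1/2})=O(AB|I|/n)$. \hfill$\Box$

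\bigskip
\noindent{\bf Proof of Lemma \ref{lem:5}}.\ \
Put $r_n=\{\log n/(nh)\}^{1/2}$. Then $\rho_n=O(r_n)$, and by (C3) both $nr_n^3$ and $r_n/h$ are $o(h^{-1/2})$. Write $\ell_{ji}=\ell_j\{\eta_0(X_i),\U_i\}$ and $\sigma_i=\sigma\{\eta_0(X_i)\}$. All derivatives of $\ell$ are bounded on compact parameter sets. The bounds below hold uniformly, with probability tending to one.

Let $\epsilon_i$ be either $\ell_{1i}$ or $\ell_{2i}+\sigma_i^2$. These variables are bounded, with conditional means $O(\rho_n)$. By Hoeffding's inequality and a union bound, their sums over intervals of covariate values of length at most $2h$ are $O(nhr_n)$. Summation by parts gives, for all functions $\phi$ supported in such an interval,
\begin{equation}
\label{eq:abel}
\sum_i\epsilon_i\phi(X_i)=O(nhr_n)\,\{\sup|\phi|+\text{total variation of }\phi\}.
\end{equation}

Let $\bs b(x)=(b_0(x),b_1(x))^T=(\hat\beta_0-\eta_0(x),\,h(\hat\beta_1-a_1))^T$ and $\bs z_i(x)=(1,(X_i-x)/h)^T$. By Bernstein's inequality on a grid, the local likelihood divided by $n$ is uniformly within $o(1)$ of its expectation. On compact parameter sets, the Kullback--Leibler divergence is bounded below by a multiple of the squared parameter difference. The expectation at $\bs b$, minus that at $\bs 0$, is therefore at most $-c|\bs b|^2+O(\rho_n)$. Hence $\sup_x|\bs b(x)|=o(1)$, and $\bs b(x)$ solves the score equation
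$$
A(x)\bs b=S(x)+R(x,\bs b),
$$
where
$$
A(x)=\frac1n\sum_iK_h(X_i-x)\sigma_i^2\bs z_i\bs z_i^T,\qquad S(x)=\frac1n\sum_iK_h(X_i-x)\ell_{1i}\bs z_i,
$$
and $R$ is the remainder. Both $A$ and $A^{-1}$ are $O(1)$. By \eqref{eq:abel} and Taylor's formula,
$$
S=O(r_n),\qquad R=O(r_n|\bs b|+|\bs b|^2),\qquad\partial_{\bs b}R=O(r_n+|\bs b|).
$$
Since $K'$ has bounded variation, the Lipschitz constants of $A$, $S$ and $R$ in $x$ obey the same bounds multiplied by $1/h$. It follows that $\bs b(x)=O(r_n)$. Subtracting the score equations at two points shows that $\bs b(x)$ has Lipschitz constant $O(r_n/h)$. Thus $\bs b-A^{-1}S=A^{-1}R$ is $O(r_n^2)$, with Lipschitz constant $O(r_n^2/h)$.

Let $e(x)$ be the first coordinate of $\bs b-A^{-1}S$. Applying \eqref{eq:abel} on $O(1/h)$ intervals shows that $\sum_i\ell_{1i}e(X_i)$ and $\sum_i(\ell_{2i}+\sigma_i^2)b_0(X_i)^2$ are $O(nr_n^3)$. A Taylor expansion now gives
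$$
\sum_i\big[\ell\{\hat\eta_h(X_i),\U_i\}-\ell\{\eta_0(X_i),\U_i\}\big]=\tfrac12\,\bs\xi^TV\bs\xi+O(nr_n^3),\qquad V=H+H^T-H^TH,
$$
where $H_{ji}=n^{-1}\sigma_j\sigma_i\,(1,0)A(X_j)^{-1}\bs z_i(X_j)\,K_h(X_i-X_j)$.

The entries $V_{ij}$ are $O\{1/(nh)\}$ and vanish for $|X_i-X_j|>2h$. For $h\le x\le1-h$, Bernstein's inequality gives
$$
A(x)=\sigma^2\{\eta_0(x)\}f(x)\operatorname{diag}\Big(1,\int t^2K(t)\dd t\Big)+O(h+r_n).
$$
Applying the same inequality to the sums in $H^TH$, we obtain, for $X_i,X_j\in[2h,1-2h]$,
$$
V_{ij}=\nu_n^{1/2}W(X_i,X_j)+O\{(h+r_n)/(nh)\}.
$$
Only $O(nh)$ covariates lie outside this interval. The diagonal part is therefore
$$
\frac12\sum_iV_{ii}\xi_i^2=\mu_n+O_p(1+r_n/h)=\mu_n+o_p(h^{-1/2}).
$$
By Lemma \ref{lem:4}, applied separately to the interior and the boundary pairs, the off-diagonal part is $\nu_n^{1/2}\{Q_n+o_p(1)\}$.

It remains to treat the null estimator, which is consistent by the same divergence bound. By \eqref{eq:orth}, the score for $\bs a$ at $\eta_0$ has mean $O(n\rho_n^2)=o(n^{1/2})$, and its variance is $O(n)$. The Hessian divided by $n$ is uniformly negative definite near $\bs a$. Hence the log-likelihood at $\tilde\eta$ exceeds that at $\eta_0$ by $O_p(1)$, which is negligible compared with $\nu_n^{1/2}$. \hfill$\Box$

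\end{document}
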